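# Dynamic Homotopy at Fixed Final Time and Topological Speed Limits for Cartan Quantum Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the weak homotopy type of the set of controls that produce a given propagator at a fixed final time, for controllable closed quantum systems whose control Hamiltonians generate a proper symmetric subalgebra. The dynamical group is compact and simply connected, and the fields are integrable with no amplitude bound. Examples are a qubit with one control field and two coupled qubits with full local control. The result covers every target and every final time outside an explicit discrete set. At the exceptional times it describes the non-extremal controls. The set of controls is weakly equivalent to the homotopy fiber of a map from a finite cell complex to the control subgroup, and the cells are indexed by the lattice points in a polytope that dilates with time. This gives the exact thresholds at which the set becomes connected and acquires the homotopy of the loop space through any given degree. For an Ising coupling, the controls producing a CNOT gate of fixed global phase have exactly two path components at times strictly between the speed limit and three times that limit. The proof uses an averaging theorem that holds for the regular controls of every closed finite-level system.

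## I. Introduction

A quantum control landscape factors into two maps [1]. The endpoint map sends a field to the propagator it generates, and a kinematic objective sends the propagator to a number. The second map is finite dimensional and well understood. Whether one optimal pulse can be deformed into another without loss of fidelity is therefore mainly a question about the fibers of the first.

Dominy and Rabitz [2], extending work of Sarychev [3], proved that these fibers are homotopy equivalent to the loop space of the state manifold when the final time is free and the control fields are bracket generating without the drift. Boarotto and Lerario [4] treated a fixed time interval and $L^p$ topologies under the same bracket condition. That condition makes every gate reachable arbitrarily fast. For a qubit with one field, which violates it, Ref. [2] deduced a free-time statement about trajectories from Smale's theorem [5], and it identified scalar control and fixed final time as lying outside its method. The fixed-time problem has since been explored numerically. Fan et al. [6] found evidence of connectedness at a long duration and noted the absence of a fixed-time theory. Beato, Patil and Bukov [7] saw the number of components jump with the duration in a bounded-amplitude state preparation problem, and asked whether higher Betti numbers can jump as well.

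Here we treat the fixed-time problem, with fields of unrestricted amplitude, for the systems of Khaneja, Brockett and Glaser [8]. Their controls generate a symmetric subgroup $K$ of the dynamical group $G$, which we take to be simply connected. The minimal time for a gate is then the first time at which a growing polytope meets a shifted lattice [8, 9]. We show that the other lattice points govern the topology: each contributes one cell when it enters the polytope. Except at these entry times, the cells and a map to $K$ determine the weak homotopy type of the whole fiber, singular controls included. The familiar speed limit is thus the first of a sequence of topological speed limits, and the loop space of [2] emerges only as the time tends to infinity. Betti numbers of arbitrarily high degree jump along the way, already for one qubit.

Several ingredients are classical. The equivalence theorem of [8] compares the minimal times of the original system and an interaction-picture system. We prove a homotopical counterpart, using pulse averaging [10] in the manner of Gromov's convex integration [11]. The cells and their dimensions are those of Bott and Samelson [12]. The principle that an invariant convex functional shares critical points with the energy appears in Szabó's work on Berwald metrics [13] and in Atiyah and Bott [14]. Related results concern energy sublevels in Carnot groups [15], the homotopical invisibility of certain sub-Riemannian singular curves [16], and spherical curves with constrained curvature and free length [17]. None of these determines the fixed-time fibers considered here.

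Section II states and proves the main theorem. Section III works out the fibers for one qubit, two qubits and symplectic controls. Section IV treats level sets of landscapes, and Section V summarizes the results and their limits. Two appendices contain continuity and convergence arguments.

## II. Dynamic Homotopy at Fixed Final Time

Let $G\subset \mathrm U(N)$ be a compact connected Lie group, and give its Lie algebra $\mathfrak g$ the Hilbert–Schmidt inner product, with norm $|\cdot|$. For a Hamiltonian $H_0+\sum_j\mathcal E_j(t)H_j$, put $A=-iH_0\in\mathfrak g$ and let $\mathfrak b\subset\mathfrak g$ be the span of the $-iH_j$, $j\geq1$. After rescaling $[0,T]$ to $[0,1]$, the Schrödinger equation reads

$$\dot U=(TA+u(t))\,U,\qquad U(0)=\mathbb I,\qquad u\in L^1([0,1],\mathfrak b).\tag{1}$$

A *control* is a pair $(T,u)$ with $T>0$, and its endpoint is $\mathfrak e(T,u)=U(1)$. We use the product topology, which is the topology of [2].

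A *time set* $I$ is either a point of $(0,\infty)$ or a nonempty open subinterval. Write $\bar T=\sup I$ and

$$F_I(W)=\{(T,u):T\in I,\ \mathfrak e(T,u)=W\},$$

abbreviated to $F_T(W)$ when $I=\{T\}$. The trajectory map $\tau$ sends $F_I(W)$ into the space of paths from $\mathbb I$ to $W$, which we identify up to homotopy with $\Omega G$.

Let $\mathfrak k$ be the Lie algebra generated by $\mathfrak b$, let $K$ be its connected Lie subgroup, and put $\mathfrak p=\mathfrak k^\perp$. Subscripts denote orthogonal projections. Set

$$a=A_{\mathfrak p},\qquad C=\overline{\operatorname{conv}}\,(\operatorname{Ad}_Ka)\subset\mathfrak p .$$

We call (1) a *Cartan system* if $G$ is simply connected, $A$ and $\mathfrak b$ generate $\mathfrak g$, $\mathfrak p\ne0$, and $[\mathfrak p,\mathfrak p]\subset\mathfrak k$.

For a Cartan system $K$ is closed, and $M=K\backslash G$ is a simply connected compact symmetric space with base point $o$. The orbit of $a$ spans $\mathfrak p$, since its span together with $\mathfrak k$ is a subalgebra containing $A$ and $\mathfrak b$. A $K$-fixed vector in $\mathfrak p$ is central in $\mathfrak g$, hence zero. So $[\mathfrak k,\mathfrak p]=\mathfrak p$, the orbit has mean zero, and $0$ is interior to $C$. The gauge

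$$\|x\|=\min\{T\ge0:x\in TC\}$$

is therefore a $K$-invariant, possibly asymmetric, norm on $\mathfrak p$. It satisfies $\|a\|=1$ and $|x|\le|a|\,\|x\|$.

Choose a maximal abelian subspace $\mathfrak a\subset\mathfrak p$ containing $a$. Normalize the restricted roots so that $(\operatorname{ad}x)^2=-\alpha(x)^2$ on the root space $\mathfrak p_\alpha$, and let $m_\alpha=\dim\mathfrak p_\alpha$. Define

$$\Gamma=\{\mu\in\mathfrak a:e^\mu\in K\},\qquad \nu(\mu)=\sum_{\alpha>0}m_\alpha\left\lfloor\Big|\frac{\alpha(\mu)}{\pi}+\frac12\Big|\right\rfloor .\tag{2}$$

Each root takes values in $\pi\mathbb Z$ on the lattice $\Gamma$. We use three known facts.

- **(F1)** [18, Ch. VII] Each $W\in G$ lies in $Ke^hK$ for a unique $h$ in the alcove $\{0\le\alpha\le\pi\text{ for all }\alpha>0\}$. Every geodesic $[0,1]\to M$ from $o$ to $KW$ has initial velocity $K$-conjugate to $h+\mu$ for some $\mu\in\Gamma$. If $h$ is interior to the alcove, these geodesics correspond bijectively to $\Gamma$, are nondegenerate, and have Morse index $\sum_{\alpha>0} m_\alpha\lfloor|\alpha(h+\mu)|/\pi\rfloor=\nu(\mu)$.
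- **(F2)** [12] The dimension of $H_d(\Omega M;\mathbb Z_2)$ is the finite number $\#\{\mu\in\Gamma:\nu(\mu)=d\}$.
- **(F3)** [19] The projection of $C$ to $\mathfrak a$, and hence $C\cap\mathfrak a$, is the convex hull $P$ of the Weyl group orbit of $a$.

The *transition times* of $W$ are the numbers

$$T_\mu(W)=\|h+\mu\|,\qquad\mu\in\Gamma.$$

They form a discrete set. By (F3), $T_\mu$ is the time at which $h+\mu$ enters the polytope $TP$.

For $\lambda\in\mathfrak g$ write $\lambda(t)=\operatorname{Ad}_{U(t)}\lambda$. A control is *extremal* if there is a $\lambda\ne0$ such that, for all $t$,

$$\lambda(t)\in\mathfrak p,\qquad\langle\lambda(t),a\rangle=\max_{x\in C}\langle\lambda(t),x\rangle.\tag{3}$$

If $I$ is a point, $F_I^\circ(W)$ denotes $F_I(W)$ with the extremal controls removed. If $I$ is open, we remove nothing and put $F_I^\circ(W)=F_I(W)$.

**Theorem 1.** *For a Cartan system and any $W\in G$, there are a CW complex $\mathcal X\simeq\Omega M$ and a map $\chi:\mathcal X\to K$ with the following properties.*

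*(a) $\mathcal X$ has one cell of dimension $\nu(\mu)$ for each $\mu\in\Gamma$, and its cellular boundary maps vanish mod 2. For $0<L\le\infty$, the cells with $T_\mu(W)<L$ form a subcomplex $\mathcal X_L$.*

*(b) For every time set $I$, the space $F_I^\circ(W)$ is weakly homotopy equivalent to the homotopy fiber of $\chi|\mathcal X_{\bar T}$. The trajectory map corresponds to the inclusion of this space in the homotopy fiber of $\chi$, which is weakly equivalent to $\Omega G$.*

*(c) If $T>0$ is not a transition time of $W$, then $F_T^\circ(W)=F_T(W)$.*

Away from the transition times we thus have, up to weak equivalence, a fibration

$$\Omega K\longrightarrow F_T(W)\longrightarrow\mathcal X_T\tag{4}$$

over a finite complex. The proof first replaces regular controls by averaged controls, then shows that non-extremal singular controls do not affect the topology, and finally applies Morse theory on $M$.

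To show that an inclusion $Y'\subset Y$ is a weak equivalence, we deform an arbitrary map $(\mathbb D,\partial\mathbb D)\to(Y,Y')$ into $Y'$ through maps of pairs. Here $\mathbb D$ is a disc of any dimension $\ge0$.

### A. Averaging Preserves the Regular Fiber

In this subsection the system (1) is arbitrary, and $K$ need not be closed. Fix $I$ and $W$, and write $F=F_I(W)$. For $\xi\in L^1([0,1],\mathfrak g)$ let $U_\xi$ solve $\dot U=\xi U$, $U(0)=\mathbb I$. The map $\xi\mapsto U_\xi(1)$ is real analytic. Its derivative, translated to $\mathfrak g$, is $\delta\xi\mapsto\int_0^1\operatorname{Ad}_{U_\xi^{-1}}\delta\xi\,dt$.

Let $\mathcal R$ be the space of *averaged controls*, meaning pairs $c=(v,\xi)\in L^1([0,1],\mathbb R\times\mathfrak g)$ with

$$v\ge0,\qquad\xi_{\mathfrak p}(t)\in v(t)C\ \text{ a.e.},\qquad\int_0^1v\in I,\qquad U_\xi(1)=W.$$

The function $v$ is the rate at which physical time passes. Let $\mathcal S\subset\mathcal R$ be the subspace where $\xi-vA\in\mathfrak b$ a.e. Its members are ordinary controls in which instantaneous pulses are allowed. We identify $F$ with the part of $\mathcal S$ where $v$ is constant.

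Call $c$, or just $\xi$, *regular* if the map

$$(\eta,b)\longmapsto\int_0^1\operatorname{Ad}_{U_\xi^{-1}}(\eta\xi+b)\,dt\tag{5}$$

is onto $\mathfrak g$. Here $b\in L^1([0,1],\mathfrak b)$, while $\eta\in\mathbb R$ if $I$ is open and $\eta=0$ if $I$ is a point. On $F$ this says that $\mathfrak e:I\times L^1\to G$ is a submersion.

**Theorem 2.** *For every system (1), every time set and every target, the inclusion $F^{\rm reg}\subset\mathcal R^{\rm reg}$ is a weak homotopy equivalence.*

We need a way to repair small endpoint errors. Given a regular $c=(v,\xi)$ and $y\in\mathfrak g$, put

$$b_y=(\operatorname{Ad}_{U_\xi}y)_{\mathfrak b},\qquad\eta_y=\int_0^1\langle\operatorname{Ad}_{U_\xi}y,\xi\rangle\,dt,$$

with $\eta_y=0$ instead if $I$ is a point. The *correction* of a pair $c'$ by $y$ is $(1+\eta_y)c'+(0,b_y)$. For small $y$ it preserves all the conditions defining $F$, $\mathcal S$ and $\mathcal R$ other than the endpoint condition.

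**Lemma 1.** *Let $c(z)$ be a continuous family in $\mathcal R^{\rm reg}$ over a compact space, and let $\Psi_z(y)$ be the endpoint of the correction of $c(z)$ by $y$. There is a small closed ball about $0\in\mathfrak g$ on which the following holds, uniformly in $z$. If a $G$-valued map $\Psi'$ is sufficiently $C^1$-close to $\Psi_z$, then $\Psi'(y)=W$ has a unique solution in the ball, and $d\Psi'$ is invertible there. The solution depends continuously on $\Psi'$ and tends to $0$ as $\Psi'\to\Psi_z$.*

*Proof.* The derivative $\mathcal G_z$ of $\Psi_z$ at $0$ satisfies $\langle\mathcal G_zy,y\rangle=\eta_y^2+\int|b_y|^2$, so it is invertible by regularity. On a ball independent of $z$, the map $y\mapsto y-\mathcal G_z^{-1}\log(W^{-1}\Psi'(y))$ is a contraction into the ball. ∎

Thus any sufficiently short deformation of $c(z)$ can be corrected to end at $W$. The corrected members are regular, and members that already end at $W$ are unchanged.

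*Proof of Theorem 2.* Consider first $F^{\rm reg}\subset\mathcal S^{\rm reg}$. In a compact family, replace $v$ by $(1-s)v+s\int v$ while keeping $\xi-vA$ fixed, and correct. For small $s>0$ the new $v$ has a positive lower bound. Now change the parameter, by linear interpolation, to $\int_0^tv/\int_0^1v$. This is continuous by Appendix A, preserves regularity, and makes $v$ constant. Both steps fix members of $F$, so this inclusion is a weak equivalence.

It remains to deform a map $c:(\mathbb D,\partial\mathbb D)\to(\mathcal R^{\rm reg},\mathcal S^{\rm reg})$ into $\mathcal S^{\rm reg}$. We may assume that $c$ takes values in $\mathcal S$ on a collar of $\partial\mathbb D$. Let $\rho:\mathbb D\to[0,1]$ be continuous, zero on $\partial\mathbb D$, and one outside the collar.

*Step 1: decomposition.* Fix $a_0$ in the relative interior of $C$ and set $c^s=(v,\xi+s(va_0-\xi_{\mathfrak p}))$. Deform $c$ through the corrections of $(1-\rho)c+\rho c^s$, stopping at a small $s>0$.

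The compact set $(1-s)C+sa_0$ lies in the relative interior of $C$. It is therefore contained in the convex hull of finitely many points $\operatorname{Ad}_{\kappa_i^{-1}}a$, with $\kappa_1,\dots,\kappa_r\in K$. The span of $\operatorname{Ad}_K\mathfrak b$ is an ideal of $\mathfrak k$ containing $\mathfrak b$, so after enlarging the list we have $\sum_i\operatorname{Ad}_{\kappa_i^{-1}}\mathfrak b=\mathfrak k$. Each value of $c^s$ can then be written as

$$\sum_{i=1}^r\big(v_i,\operatorname{Ad}_{\kappa_i^{-1}}(v_iA+b_i)\big),\qquad v_i\ge0,\quad b_i\in\mathfrak b.$$

Choose the $v_i$ by barycentric coordinates in a triangulation of the polytope, extended homogeneously. Then choose the $b_i$ linearly from the remainder in $\mathfrak k$. These choices are Lipschitz, hence continuous on $L^1$.

Collect $(1+\eta_y)(1-\rho)c+(0,b_y)$ into one term $c_0$. The deformed family, again called $c$, now has a continuous decomposition

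$$c=c_0+\sum_{i=1}^rc_i,\qquad c_i=(v_i,\xi_i),\quad v_i\ge0,\quad\operatorname{Ad}_{\kappa_i}\xi_i\in v_iA+\mathfrak b,\tag{6}$$

where $\kappa_0=\mathbb I$ and $c_1,\dots,c_r$ vanish over $\partial\mathbb D$. From here on, $\eta_y$ and $b_y$ refer to this family.

*Step 2: splitting.* Divide $[0,1]$ into $n$ equal intervals $Q_l$. After each $Q_l$, open $r$ triples of slots on which $(v,\xi)=0$, letting their lengths grow from $0$ to $1/n$. The whole interval is always rescaled to $[0,1]$.

For $s\in[0,1]$, use $c-s\sum_{i\ge1}c_i$ on $Q_l$, and place $s\,c_i|_{Q_l}$ in the middle slot of the $i$th triple. Multiply everything by $1+\eta_y$ and add $b_y|_{Q_l}$ on $Q_l$. Let $\Psi^n_{z,s}(y)$ be the resulting endpoint.

By Appendix B, $\Psi^n_{z,s}\to\Psi_z$ in $C^1$, uniformly in $(z,s)$. For large $n$, Lemma 1 gives a small continuous $y(z,s)$ that restores the endpoint $W$. It vanishes when $s=0$ and when $z\in\partial\mathbb D$. The variations in $y$ have the form allowed in (5), so the corrected members are regular. We have obtained a homotopy of pairs.

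*Step 3: pulses.* By Chow's theorem there are $p_i\in L^1([0,1],\mathfrak b)$ with $U_{p_i}(1)=\kappa_i$. Put $\kappa_i(s)=U_{sp_i}(1)$. As $s$ runs from $0$ to $1$, fill the first slot of the $i$th triple with the rescaled pulse $(0,sp_i)$, and fill the last with its reverse $(0,-sp_i(1-t))$. At the same time, apply $\operatorname{Ad}_{\kappa_i(s)}$ to the $\mathfrak g$-component in the middle slot.

The propagator across each triple is independent of $s$, for every $y$. Since the pulses are $\mathfrak b$-valued, the variations in $y$ still have the form allowed in (5). Hence the family stays in $\mathcal R^{\rm reg}$. Over $\partial\mathbb D$ the middle slots are empty, so it stays in $\mathcal S$. At $s=1$ it lies entirely in $\mathcal S$, by (6). ∎

### B. Singular Controls

From now on the system is a Cartan system. Along (1) we have $\dot\lambda=[TA+u,\lambda]$, which is orthogonal to $TA+u$. If $\lambda(t)\perp\mathfrak b$ for all $t$, it follows that $\langle\lambda(t),A\rangle$ is constant. So a control is singular, that is, not regular, exactly when some $\lambda\ne0$ satisfies

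$$\lambda(t)\perp\mathfrak b\ \text{ for all }t,\qquad\text{and also }\langle\lambda(t),A\rangle=0\text{ if }I\text{ is open}.\tag{7}$$

In particular $F^{\rm reg}\subset F^\circ$. The next lemma is a standard property of height functions on real flag manifolds [12].

**Lemma 2.** *Let $\lambda\in\mathfrak p$ satisfy $\langle\lambda,[Y,a]\rangle=0$ and $\langle\lambda,[Y,[Y,a]]\rangle\le0$ for all $Y\in\mathfrak k$. Then $a$ maximizes $\langle\lambda,\cdot\rangle$ on $C$.*

*Proof.* Since $[a,\lambda]\in\mathfrak k$, the first condition gives $[a,\lambda]=0$. Take a maximal abelian subspace of $\mathfrak p$ containing both. For $Y$ in the root space $\mathfrak k_\alpha$,

$$\langle\lambda,[Y,[Y,a]]\rangle=-\alpha(\lambda)\alpha(a)|Y|^2.$$

Hence $a$ and $\lambda$ lie in a common closed Weyl chamber. So $a$ is a maximizer within its Weyl orbit, and (F3) finishes the proof. ∎

**Lemma 3.** *For every compact $Z\subset F^\circ$ there is a homotopy $Z\times[0,s_0]\to F^\circ$ that starts at the inclusion and takes regular values for all $s>0$. Consequently $F^{\rm reg}\subset F^\circ$ is a weak homotopy equivalence.*

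*Proof.* For $z\in Z$, a unit vector $\lambda$, $t\in(0,1)$ and $Y\in\mathfrak k$, consider the conditions

$$\lambda(t)\perp[Y,\mathfrak b],\qquad\lambda(t)\perp[Y,A],\qquad\langle\lambda(t),[Y,[Y,A]]\rangle\le0.\tag{8}$$

Suppose that (7) holds and that (8) holds for all $(t,Y)$. Since $\mathfrak k=\mathfrak b+[\mathfrak k,\mathfrak b]$, we get $\lambda(t)\in\mathfrak p$, and Lemma 2 gives (3). If $I$ is a point, this contradicts $z\in F^\circ$. If $I$ is open, it contradicts (7), because the maximum in (3) is positive.

All these conditions are closed in $(z,\lambda)$. By compactness there is a finite set $E$ of pairs $(t,Y)$ such that no $(z,\lambda)$ satisfies (7) together with (8) for all pairs in $E$. We take $E$ invariant under $Y\mapsto-Y$.

A *block* is a pair $(\theta,w)\in\mathbb R\times L^1([0,1],\mathfrak b)$. Its propagator is given by (1) with $T=\theta$, for any real $\theta$. The propagator of a list of blocks is the ordered product, and it depends smoothly on the list.

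The cross-section lemma [2, Lemma 1], applied to $K$ with zero drift, gives a continuous map $\kappa\mapsto p(\kappa)\in L^1([0,1],\mathfrak b)$ near $\mathbb I$, with $U_{p(\kappa)}(1)=\kappa$ and $p(\mathbb I)=0$. Cut $z$ into blocks at the times occurring in $E$. For each $(t,Y)\in E$, insert at $t$ the three blocks

$$(0,p(e^{sY})),\qquad(0,0),\qquad(0,p(e^{-sY})).$$

The resulting list $\sigma(z,s)$ has propagator $W$.

Let $\mathcal V$ be the space of variations of the list, subject to $\sum\delta\theta=0$ if $I$ is a point. Let $\mathcal V_+\subset\mathcal V$ be the nonempty open convex cone where $\delta\theta>0$ on every inserted block. Let $D_{z,s}:\mathcal V\to\mathfrak g$ be the derivative of the propagator. We claim that, for some $s_0>0$,

$$D_{z,s}\mathcal V_+=\mathfrak g\qquad(z\in Z,\ 0<s\le s_0).\tag{9}$$

If (9) fails at $(z,s)$, some unit $\lambda$ has $\langle\lambda,D_{z,s}\delta\rangle\le0$ on the closure of $\mathcal V_+$. Two-sided variations of the original blocks give (7) for $z$. Next, vary $w$ in a middle block, and transfer time to that block from an original block. Since $\langle\lambda(t),A\rangle$ is constant along $z$, these variations give

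$$\operatorname{Ad}_{e^{\pm sY}}\lambda(t)\perp\mathfrak b,\qquad\langle\operatorname{Ad}_{e^{\pm sY}}\lambda(t),A\rangle\le\langle\lambda(t),A\rangle$$

for all $(t,Y)\in E$. The inequality expands to

$$\mp s\langle\lambda(t),[Y,A]\rangle+\tfrac12s^2\langle\lambda(t),[Y,[Y,A]]\rangle+O(s^3)\le0.$$

Using both signs, and expanding the orthogonality relation, we obtain (8) up to errors $O(s)$. A sequence of failures with $s\to0$ would therefore have a limit point contradicting the choice of $E$. This proves (9).

On $Z\times(0,s_0]$ choose a continuous right inverse $R_{z,s}$ of $D_{z,s}$ and a continuous vector $\delta_{z,s}\in\mathcal V_+\cap\ker D_{z,s}$. Both exist locally by (9), and both sets of choices are convex, so a partition of unity gives global choices. The contraction principle then gives lists

$$\sigma(z,s)+\varepsilon\,\delta_{z,s}+R_{z,s}\,y(z,s,\varepsilon)$$

with propagator $W$. Here $y$ is continuous and is $O(\varepsilon^2)$, uniformly when $s$ is bounded away from $0$.

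Choose a continuous $\varepsilon(s)>0$ so small that all durations are positive, their sum lies in $I$, the derivative on $\mathcal V$ remains onto, and the new list is within distance $s$ of $\sigma(z,s)$. Its concatenation belongs to $F$. It is regular, since a vector satisfying (7) for it would annihilate the derivative on $\mathcal V$.

As $s\to0$, the inserted blocks tend to $(0,0)$ and the others tend to the pieces of $z$. By Appendix A the homotopy extends continuously to $s=0$. ∎

### C. Morse Theory on the Symmetric Space

Every $K$-invariant function on $\mathfrak p$ defines a function on $TM$ that is invariant under parallel transport. Let $\mathcal Y_L=\mathcal Y_L(W)$ be the space of absolutely continuous paths $\gamma$ from $o$ to $KW$ with

$$\ell(\gamma):=\int_0^1\|\dot\gamma\|\,dt<L,$$

in the $W^{1,1}$ topology. The functional $\ell$ is in general neither smooth nor strictly convex in the velocity. We study it by means of the gradient flow of the Riemannian energy.

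Fix a finite $L$ and an integer $n\ge2$ with $|a|L/n$ less than the injectivity radius of $M$. Let $\mathcal B_L\subset\mathcal Y_L$ consist of the geodesic polygons with vertices $o=x_0,x_1,\dots,x_n=KW$ at the times $i/n$, whose sides $w_i=\exp_{x_i}^{-1}x_{i+1}$ satisfy $n\|w_i\|<L$. It is an open subset of $M^{n-1}$. The same $n$ serves for all smaller $L$.

**Lemma 4.** *The inclusion $\mathcal B_L\subset\mathcal Y_L$ is a homotopy equivalence. Along the negative gradient flow of $\frac12\sum|w_i|^2$, the quantity $\max_i\|w_i\|$ does not increase.*

*Proof.* Convolving the gauge with a radial mollifier gives a smooth, convex, $K$-invariant function $\phi$. It approximates the gauge uniformly and satisfies $\langle\nabla\phi(w),w'\rangle\le\|w'\|$.

For a family of geodesics $\gamma_s:[0,1]\to M$, the number $\phi(\dot\gamma_s)$ is independent of $t$ and the field $\nabla\phi(\dot\gamma_s)$ is parallel. Integrating $\partial_s\phi(\dot\gamma_s)=\langle\nabla\phi(\dot\gamma_s),\nabla_t\partial_s\gamma_s\rangle$ over $t$ gives

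$$\frac d{ds}\phi(\dot\gamma_s)=\big\langle\nabla\phi(\dot\gamma_s),\partial_s\gamma_s\big\rangle\Big|_{t=0}^{t=1}.\tag{10}$$

Suppose a path $\gamma$ stays within the injectivity radius of $\gamma(t_0)$. Apply (10) to the geodesics from $\gamma(t_0)$ to $\gamma(t)$ and remove the mollification. This gives

$$\big\|\exp_{\gamma(t_0)}^{-1}\gamma(t_1)\big\|\le\int_{t_0}^{t_1}\|\dot\gamma\|\,dt.\tag{11}$$

Change the parameter of $\gamma\in\mathcal Y_L$, by linear interpolation, to the one with derivative $(\|\dot\gamma\|+L-\ell(\gamma))/L$. This moves $\mathcal Y_L$ into the subspace where $\|\dot\gamma\|<L$ a.e., and it preserves that subspace. Now use Milnor's retraction [20, §16], which replaces a growing initial part of each of the $n$ arcs by its chord. By (11) the chords also have speed less than $L$. So this subspace deformation retracts to $\mathcal B_L$.

The gradient flow is $dx_i/ds=w_i-w_{i-1}$, where adjacent sides are compared by parallel transport to their common vertex. Put $w_{-1}=w_0$ and $w_n=w_{n-1}$. By (10) and convexity,

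$$\begin{aligned}\frac d{ds}\phi(w_i)&=\langle\nabla\phi(w_i),w_{i+1}-w_i\rangle+\langle\nabla\phi(w_i),w_{i-1}-w_i\rangle\\&\le\phi(w_{i+1})-2\phi(w_i)+\phi(w_{i-1}).\end{aligned}$$

The right side is nonpositive at a maximizing index. Hence $\max_i\phi(w_i)$ does not increase, and in the limit neither does $\max_i\|w_i\|$. ∎

Every forward orbit therefore stays in a compact subset of $\mathcal B_L$. It accumulates at a critical point, which is a geodesic with $\|\dot\gamma\|<L$.

**Lemma 5.** *For $0\le L<L'<\infty$, the space $\mathcal Y_{L'}$ is obtained from $\mathcal Y_L$, up to weak equivalence, by attaching one cell of dimension $\nu(\mu)$ for each $\mu$ with $L\le T_\mu(W)<L'$. Here $\mathcal Y_0=\varnothing$.*

*Proof.* Suppose $O\subset O'$ are forward invariant open sets and every orbit in $O'$ enters $O$. Then each compact subset of $O'$ enters $O$ in a common finite time, so the inclusion is a weak equivalence. By (F1) and Lemma 4, this proves the lemma for every $W$ when $[L,L')$ contains no transition time.

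Next let $h$ be interior to the alcove. The critical points are then nondegenerate, with the indices in (F1) [20, §16]. List those in $\mathcal B_{L'}\setminus\mathcal B_L$ as $q_1,\dots,q_k$, in order of nondecreasing energy. Let $O_j$ be the set of points of $\mathcal B_{L'}$ whose orbits converge to a point of $\mathcal B_L\cup\{q_1,\dots,q_j\}$.

Each $O_j$ is open, because an orbit passing sufficiently near $q_i$ either converges to $q_i$ or drops below its energy. The inclusion $\mathcal B_L\subset O_0$ is a weak equivalence, and $O_k=\mathcal B_{L'}$. The difference $O_j\setminus O_{j-1}$ is the stable manifold of $q_j$ in $\mathcal B_{L'}$. It is a closed submanifold of $O_j$ whose codimension is the index of $q_j$. It is contractible, since the flow carries each of its compact subsets into a small stable disc. A tubular neighborhood therefore exhibits $O_j$, up to homotopy, as $O_{j-1}$ with one cell of that dimension attached.

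Finally let $W=k_1e^hk_2$ be arbitrary. By the first paragraph we may assume that $L'$ is not a transition time, and likewise for $L$ if $L>0$. Choose $\epsilon>0$ so that these positive levels are more than $4\epsilon$ from every transition time. Take $h'$ interior to the alcove with $\|\pm(h'-h)\|<\epsilon$, and put $W'=k_1e^{h'}k_2$. Then $|T_\mu(W')-T_\mu(W)|<\epsilon$ for all $\mu$.

Let $\Lambda$ be either positive level. Appending the short geodesic between the two targets, in alternate directions, gives maps

$$\mathcal Y_\Lambda(W)\to\mathcal Y_{\Lambda+\epsilon}(W')\to\mathcal Y_{\Lambda+2\epsilon}(W)\to\mathcal Y_{\Lambda+3\epsilon}(W').$$

Each composite of two consecutive maps is homotopic to an inclusion that crosses no transition time. Both composites are thus weak equivalences, and hence so is the first map. That map commutes with the inclusions between levels, so the result for $W'$ gives the result for $W$. ∎

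### D. Topology of the Fiber

Let $\mathcal P_L$ be the space of $\xi\in L^1([0,1],\mathfrak g)$ with $U_\xi(1)=W$ and $\ell(\xi):=\int\|\xi_{\mathfrak p}\|<L$. The space $\mathcal P_\infty$ is a standard model for $\Omega G$.

**Lemma 6.** *$F_I^\circ(W)$ and $\mathcal P_{\bar T}$ are joined by weak equivalences that commute with their maps to $\mathcal P_\infty$.*

*Proof.* By Theorem 2 and Lemma 3 we may start from $\mathcal R^{\rm reg}$, whose pointwise constraint is $v\ge\|\xi_{\mathfrak p}\|$. Forgetting $v$ maps it onto the regular $\xi\in\mathcal P_\infty$ with $\ell\le\bar T$ if $I$ is a point, and with $\ell<\bar T$ if $I$ is open. For a fixed $T'\in I$, the formula

$$v=\|\xi_{\mathfrak p}\|+\max(T'-\ell(\xi),0)$$

is a continuous section. Linear interpolation in $v$ shows that forgetting $v$ is a homotopy equivalence.

If $I$ is a point, deform a compact family to $(1-s)\xi$ and correct it. The correction is $\mathfrak b$-valued and does not change $\ell$. So we may impose $\ell<\bar T$ in this case too.

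It remains to compare $\mathcal P_{\bar T}^{\rm reg}$ with $\mathcal P_{\bar T}$. As $g$ ranges over any neighborhood of $\mathbb I$, the spaces $\operatorname{Ad}_{g^{-1}}\mathfrak b$ span an ideal. This ideal contains $\mathfrak k$ and $[\mathfrak k,\mathfrak p]=\mathfrak p$, so it is $\mathfrak g$. Hence there is an arbitrarily small $\zeta\in L^1([0,1],\mathfrak g)$ such that the spaces $\operatorname{Ad}_{U_\zeta(t)^{-1}}\mathfrak b$ span $\mathfrak g$.

Given a compact family in $\mathcal P_{\bar T}$, open two initial slots and fill them with $s\zeta$ and its reverse. For small $\zeta$ this keeps $\ell<\bar T$. It keeps regular members regular, and at $s=1$ it makes every member regular. ∎

*Proof of Theorem 1.* Choose levels $L_1<L_2<\cdots$, one in each gap between consecutive distinct transition times. Lemma 5 and cellular approximation give nested finite CW complexes $\mathcal X_{L_j}$ with the stated cells, and compatible weak equivalences $\mathcal X_{L_j}\to\mathcal Y_{L_j}$. Their union $\mathcal X$ is weakly equivalent to $\mathcal Y_\infty\simeq\Omega M$. For any other finite $L$, the space $\mathcal Y_L$ is empty or is related to some $\mathcal Y_{L_j}$ by an inclusion that is a weak equivalence. By (F2), the number of cells in each dimension equals the mod 2 Betti number, so the boundary maps vanish mod 2. This proves (a).

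For $\xi\in\mathcal P_L$, factor $U_\xi=kV$, where

$$\dot k=\xi_{\mathfrak k}k,\qquad\dot V=XV,\qquad X=\operatorname{Ad}_{k^{-1}}\xi_{\mathfrak p},\qquad k(0)=V(0)=\mathbb I.\tag{12}$$

Then $V$ is the horizontal lift of $\gamma=KU_\xi\in\mathcal Y_L$. Put $\chi(\gamma)=WV(1)^{-1}\in K$. The factorization identifies $\mathcal P_L$ with the space of pairs $(\gamma,k)$, where $k$ is an absolutely continuous path in $K$ from $\mathbb I$ to $\chi(\gamma)$. This is the pullback of the path fibration of $K$, and so it is the homotopy fiber of $\chi|\mathcal Y_L$. Composing $\chi$ with $\mathcal X\to\mathcal Y_\infty$ and applying Lemma 6 proves (b).

For (c), suppose $(T,u)\in F_T(W)$ satisfies (3), and apply (12) to $\xi=TA+u$. The curve $\operatorname{Ad}_V\lambda=\operatorname{Ad}_{k^{-1}}\lambda(t)$ lies in $\mathfrak p$, while its derivative $[X,\operatorname{Ad}_V\lambda]$ lies in $\mathfrak k$. It is therefore constant. Thus $V(t)$ lies in the connected centralizer $G_\lambda$, and

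$$\langle\lambda,X(t)\rangle=T\beta,\qquad\beta:=\max_{x\in C}\langle\lambda,x\rangle>0.$$

Since $\lambda\in\mathfrak p$, the Cartan involution preserves $G_\lambda$. Its orbit $M_\lambda$ through $o$ is therefore a compact totally geodesic symmetric subspace. The functional $\langle\lambda,\cdot\rangle$ extends to a $G_\lambda$-invariant, hence closed, one-form $\psi$ on $M_\lambda$. It satisfies $\psi(w)\le\beta\|w\|$ and $\int_\gamma\psi=T\beta$.

Inscribe a fine polygon in $\gamma$. By (11) its sides satisfy $n\|w_i\|\le T$. Run the gradient flow of Lemma 4. Both operations take place in $M_\lambda$, so they preserve $\int\psi$. An accumulation point is a geodesic from $o$ to $KW$ of gauge length at most $T$ with $\int\psi=T\beta$. Its gauge length is then exactly $T$, and (F1) shows that $T$ is a transition time. ∎

A map is *$d$-connected* if it is bijective on $\pi_i$ for $i<d$ and surjective on $\pi_d$. Define the *topological speed limits*

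$$\Theta_d(W)=\max\{T_\mu(W):\nu(\mu)\le d\}.$$

**Corollary 1.** *For a Cartan system and $d\ge0$, the map $\tau:F_I^\circ(W)\to\Omega G$ is $d$-connected if and only if $\bar T>\Theta_d(W)$. In particular, $F_I^\circ(W)$ is nonempty exactly when $\bar T>\Theta_0(W)=\|h\|$. It is nonempty and path connected exactly when $\bar T>\Theta_1(W)$.*

*Proof.* The space $\mathcal P_L$ is the preimage of $\mathcal Y_L$ under a surjective fibration. So $\tau$ has the same connectivity as the pair $(\mathcal X,\mathcal X_{\bar T})$. This pair is $d$-connected if $\mathcal X_{\bar T}$ contains every cell of dimension at most $d$. Otherwise a missing cell gives nonzero relative mod 2 homology in a degree at most $d$. Since $\mathcal X$ is connected, (a) also shows that $\mu=0$ is its only vertex. The last assertion follows because $\Omega G$ is connected and simply connected. ∎

The number $\Theta_0$ is the infimizing time of [8]. The trajectory map on $F_I^\circ(W)$ is a weak equivalence if and only if $\bar T=\infty$. Taking $I=(0,\infty)$ extends the conclusion of [2], as a weak equivalence on controls of positive duration, to all Cartan systems.

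The exact sequence of the homotopy fiber also shows that $\chi_*:\pi_1\mathcal X\to\pi_1K$ is an isomorphism. For $\bar T>\Theta_0$ it gives

$$\pi_0F_I^\circ(W)\cong\operatorname{coker}\big(\pi_1\mathcal X_{\bar T}\to\pi_1K\big).\tag{13}$$

## III. Fiber Topologies of Some Quantum Systems

### A. One Qubit with Scalar Control

Let $G=\mathrm{SU}(2)$, with one field and $[H_0,H_1]\ne0$. This is a Cartan system with $K\cong S^1$ and $M=S^2$. Let $\omega>0$ be the level splitting of the component of $H_0$ orthogonal to $H_1$. Let $\vartheta\in[0,\pi]$ be the angle between $H_1$ and $W^\dagger H_1W$.

The single positive root has multiplicity one, with $\alpha(a)=\omega$, $\alpha(h)=\vartheta$ and $\alpha(\Gamma)=2\pi\mathbb Z$. By (2) there is one cell in each dimension, and

$$\Theta_{2j}=\frac{2\pi j+\vartheta}{\omega},\qquad\Theta_{2j+1}=\frac{2\pi(j+1)-\vartheta}{\omega}\qquad(j\ge0).$$

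**Corollary 2.** *If $\Theta_d<T<\Theta_{d+1}$, then*

$$H_i(F_T(W);\mathbb Z)\cong\begin{cases}\mathbb Z&i<d,\ i\text{ even},\\ \bigoplus_{\mathbb Z}\mathbb Z&i=d,\ d\text{ even},\\0&\text{otherwise.}\end{cases}$$

*For $d=0$ the fiber has infinitely many path components, each weakly contractible. For $d=1$ it is weakly contractible, and for $d\ge2$ it is simply connected.*

*Proof.* Here $\mathcal X_T$ is the $d$-skeleton. For $d=0$ the fiber is weakly equivalent to $\Omega S^1\simeq\mathbb Z$. For $d\ge1$ it is weakly equivalent to the $d$-skeleton of the universal cover $\widetilde{\mathcal X}\simeq\Omega S^3$. The 1-skeleton of this cover is a line.

The cellular chain groups of $\widetilde{\mathcal X}$ are free of rank one over the domain $\mathbb Z[t,t^{-1}]$, so each boundary map is zero or injective. The homology of $\Omega S^3$ is $\mathbb Z$ in even degrees and zero in odd degrees. This forces the boundary maps out of even degrees to vanish and those out of odd degrees to be injective. Truncation at degree $d$ gives the formula. ∎

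For $0<\vartheta<\pi$, every even Betti number thus passes from $0$ to $\infty$ to $1$ as $T$ grows. Transitions in higher Betti numbers, of the kind asked about in [7], therefore occur in this gate problem. With $I=(0,\infty)$, Theorem 1 also carries the $\mathrm{SU}(2)$ form of Smale's theorem from trajectories to controls of positive duration, a possibility suggested in [2, Appendix E].

### B. Two Qubits with Local Control

Let $G=\mathrm{SU}(4)$, let the controls generate $K=\mathrm{SU}(2)\otimes\mathrm{SU}(2)$, and let $H_0$ have a nonzero interaction part. In a suitable Bell basis, $K=\mathrm{SO}(4)$ and $\mathfrak a$ consists of the matrices $-i\operatorname{diag}(x_1,\dots,x_4)$ with $\sum x_j=0$ [8, 9].

The roots are $x_j-x_k$, with multiplicity one. The alcove is $x_1\ge\dots\ge x_4\ge x_1-\pi$, and $\Gamma=\{\pi n:n\in\mathbb Z^4,\ \sum n_j=0\}$. With arrows denoting decreasing rearrangement,

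$$\|x\|=\max_{1\le k\le3}\frac{x_1^\downarrow+\dots+x_k^\downarrow}{a_1^\downarrow+\dots+a_k^\downarrow},\qquad\nu(\pi n)=\sum_{j<k}\big\lfloor|n_j-n_k+\tfrac12|\big\rfloor.$$

Since $\pi_1K=\mathbb Z_2$, there is a single 1-cell, namely $\mu_1=\pi(-1,0,0,1)$. By (13), at a non-transition time the fiber has two path components if $\Theta_0<T<\Theta_1$, and one if $T>\Theta_1$.

Take the Ising interaction $J\sigma_z\otimes\sigma_z$ with $J>0$, for which $\|x\|=\max_j|x_j|/J$. Each of the four determinant-one multiples of CNOT has $h=\frac\pi4(1,1,-1,-1)$. The transition times are the odd multiples of $\pi/(4J)$, and the first regimes are as follows.

| Range of $4JT/\pi$ | Cell dimensions of $\mathcal X_T$ | Fiber $F_T(W)$ |
|---|---|---|
| $(0,1)$ | none | empty |
| $(1,3)$ | $0$ | two path components, each weakly equivalent to $\Omega S^3\times\Omega S^3$ |
| $(3,5)$ | $0,1,2,2,3,4$ | path connected |

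The six cells in the last row come from $n_1,n_2\in\{-1,0\}$ and $n_3,n_4\in\{0,1\}$. If the global phase is ignored, the set of perfect CNOT pulses has eight path components in the second regime and four in the third.

For this coupling $\Theta_0=\|h\|$ and $\Theta_1=\max(\|h\|,\|h+\mu_1\|)$ are convex in $h$. Evaluating them at the vertices of the alcove gives

$$\max_W\Theta_0(W)=\frac{3\pi}{4J},\qquad\max_W\Theta_1(W)=\frac\pi J.\tag{14}$$

Between these two times every gate is reachable, yet $F_T(\mathbb I)$ has two path components. Reachability of all gates at time $T$ therefore does not imply the path connectedness studied in [6].

### C. Symplectic Controls

Let $G=\mathrm{SU}(2n)$ with $n\ge2$, let $K=\mathrm{Sp}(n)$, and let $a\ne0$. All root multiplicities equal four, so every cell has even dimension. The homology of $\Omega\mathrm{Sp}(n)$ is free and concentrated in even degrees, and the Serre spectral sequence of (4) collapses. At every non-transition time the fiber therefore has free integral homology, with Poincaré series

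$$\Big(\sum_{T_\mu(W)<T}t^{\nu(\mu)}\Big)\prod_{j=1}^n\frac1{1-t^{4j-2}}.$$

## IV. Connectedness of Landscape Level Sets

For a kinematic set $\mathscr A\subset G$, let $F_I^\circ(\mathscr A)$ be the union of the spaces $F_I^\circ(W)$ over $W\in\mathscr A$, and define $F_I(\mathscr A)$ likewise. Put $T_*=\max_W\Theta_1(W)$. This equals $2\pi/\omega$ for one qubit and $\pi/J$ for the Ising pair.

**Theorem 3.** *Consider a Cartan system and a time set with $\bar T>T_*$. For every nonempty connected $\mathscr A\subset G$, the dynamical set $F_I^\circ(\mathscr A)$ is nonempty and connected. If $I$ is an open interval or $\mathscr A$ is open, the full set $F_I(\mathscr A)$ is connected.*

*Proof.* By Corollary 1, the map $\mathfrak e:F_I^\circ(G)\to G$ is onto and has connected fibers. It is also open. Indeed, by Lemma 3 every neighborhood of one of its points contains a regular control with the same endpoint, and $\mathfrak e$ is a submersion there. Its restriction over $\mathscr A$ is again an open surjection with connected fibers, so its domain is connected.

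If $I$ is open, no controls were removed. Now let $I$ be a point. The determinant of $\mathcal G$ from Lemma 1 is an analytic function of $u$ that is not identically zero, so regular controls are dense in $L^1$. For open $\mathscr A$, the connected set $F_I^\circ(\mathscr A)$ is then dense in $F_I(\mathscr A)$. ∎

For $\bar T\le T_*$, Corollary 1 gives a single target for which $F_I^\circ(W)$ is empty or not path connected.

On $G=\mathrm{SU}(N)$, consider the landscape $\Phi(U)=\operatorname{Tr}(U\rho_0U^\dagger\mathcal O)$. Its level sets are connected, by Atiyah's theorem [21] on the orbit of $\rho_0$ and the connectedness of the stabilizer. Since $G$ is compact, its superlevel sets are connected too.

For a Cartan system at a fixed time $T>T_*$, each dynamical set $\{\Phi\circ\mathfrak e>c\}$ is therefore connected, and so is the non-extremal part of each level set. If the duration may vary in an open interval with $\bar T>T_*$, however short, then each entire level set is connected. The same statements hold for the controls carrying $\rho_0$ to a prescribed density matrix in its orbit, since the kinematic set is then a coset of the stabilizer.

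## V. Conclusions

For Cartan systems with integrable fields of unrestricted amplitude, the fixed-time fibers are governed by a lattice and a polytope. The target shifts the lattice, the drift determines the polytope, and the final time dilates it. The first lattice point gives the known speed limit. The points of index one decide connectedness, and the remaining points successively supply the homotopy of $\Omega G$.

Three questions are not settled here. At a transition time we have described only the non-extremal part of the fiber, and not how the extremal controls attach to it. Amplitude bounds exclude the fast pulses used in the proofs. Finally, scalar control on $\mathrm{SU}(N)$ with $N\ge3$ is not of Cartan type. Theorem 2 reduces its regular fibers to an averaged problem, but Lemma 4 relies on a gauge invariant under parallel transport and does not apply there.

## Appendix A: Continuity of Reparametrization and Concatenation

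Let $\varphi$ be an absolutely continuous increasing homeomorphism of $[0,1]$ whose derivative has a positive lower bound. Reparametrization acts on $L^1$ by the isometry $R_\varphi f=(f/\dot\varphi)\circ\varphi^{-1}$. Suppose $\dot\varphi_j\to\dot\varphi$ in $L^1$. If $f=\dot\varphi\cdot(g\circ\varphi)$ with $g$ continuous, then

$$\|R_{\varphi_j}f-R_\varphi f\|_{L^1}=\|\dot\varphi\cdot(g\circ\varphi)-\dot\varphi_j\cdot(g\circ\varphi_j)\|_{L^1}\to0.$$

Such $f$ are dense, so $(\varphi,f)\mapsto R_\varphi f$ is jointly continuous.

The concatenation of blocks $(\theta_j,w_j)$ with positive durations has duration $T=\sum\theta_j$ and field

$$u(t)=\sum_j\frac T{\theta_j}\,w_j\!\left(\frac{Tt-\theta_1-\dots-\theta_{j-1}}{\theta_j}\right),$$

where each $w_j$ is extended by zero. Translation and dilation are strongly continuous on $L^1(\mathbb R)$, so each summand is continuous while $\theta_j>0$. Its norm is $\|w_j\|_{L^1}$, so it tends to zero when $(\theta_j,w_j)\to(0,0)$. This is the continuity needed in Lemma 3; compare [2, Appendix B]. The same argument covers the opening of empty slots.

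## Appendix B: Convergence of the Splitting

We use the notation of Step 2 in the proof of Theorem 2. Extend $\eta_y$ and $b_y$ linearly to complex $y$. Then $\Psi_z$ and $\Psi^n_{z,s}$ are holomorphic matrix-valued functions. Put

$$\epsilon_l=\int_{Q_l}\Big(1+\sum_{i=0}^r|\xi_i|\Big)dt.$$

A compact subset of $L^1$ is bounded and uniformly integrable. Hence $\sum_l\epsilon_l$ is bounded and $\max_l\epsilon_l\to0$ as $n\to\infty$, uniformly in $z$.

Let $|y|\le1$. Compare the unsplit propagator across $Q_l$ with the split propagator across $Q_l$ and its slots. By the Dyson series, both have operator norm at most $e^{O(\epsilon_l)}$, and both equal

$$\mathbb I+\int_{Q_l}\big((1+\eta_y)\xi+b_y\big)\,dt+O(\epsilon_l^2),$$

uniformly in $z$, $s$ and $y$. Telescoping the products gives $\Psi^n_{z,s}-\Psi_z=O(\sum_l\epsilon_l^2)\to0$. Cauchy's estimates then give uniform convergence of the $y$-derivatives on $|y|\le\frac12$.
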